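\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,framed}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\newcommand{\Pp}{\mathbb P}
\newcommand{\hb}{\widehat\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal K}

\begin{document}

\begin{center}
{\LARGE\bf Coefficient Stability Bounds False Rejections: Worst-Case Size of Robustness Checks for TWFE and Other Nested Gaussian Estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
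Researchers often keep a precise but possibly biased estimate, such as the two-way fixed-effects (TWFE) coefficient, when it is close to a noisier estimate that they trust. We determine how often this practice can produce a false rejection. The estimators are jointly normal, the most general one is unbiased, and all other biases are unrestricted. Suppose first that the estimators are efficiently nested, as least-squares estimators are under spherical errors. With one restricted specification, the $10\%$ change-in-estimate rule gives a nominal $5\%$ test an exact worst-case size of $9.84\%$, against $100\%$ for a Hausman pretest. With any finite family, a researcher may report any specification whose more general versions all agree to within a fraction $\eps$. For levels $\alpha\le0.05$ and $\eps\le1/4$, the size is then at most $\alpha+2m\eps$, where $m$ is the largest number of mutually non-nested specifications. As $\eps\to0$ the worst-case excess is asymptotic to $0.484\,m\eps$. For all sufficiently small $\eps$, a nested chain of any length has exactly the worst-case size of a single comparison. Under arbitrary covariance, the one-comparison figure is $15.6\%$ and the general bound is $\alpha+2m\sqrt\eps$. We also obtain exact bounds for confidence intervals. All guarantees are unconditional probabilities, not probabilities given agreement.
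\end{abstract}

\section{Introduction}\label{sec:intro}

A common argument in empirical work runs as follows. The baseline regression is significant. A more general specification is less precise but gives nearly the same coefficient. The baseline test is therefore retained. In staggered difference-in-differences, the baseline is TWFE and the check is a heterogeneity-robust estimator. In epidemiology the argument has a name and a number: covariates are dropped if the coefficient changes by less than $10\%$ \citep{MG89,MG93}.

Theory has offered little support for this argument. It compares point estimates and ignores the sampling error of their difference. Its formal counterpart, the Hausman pretest, can have size one \citep{Gug}. \citet{Hal} identifies closeness to a robust estimate as one of two informal reassurances that leave TWFE coverage unsettled. That paper instead certifies size by estimating the magnitude of heterogeneity, which requires the covariance matrix of the group-time effects and can fail when that matrix is rank deficient.

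This paper shows that the informal argument carries a guarantee of its own. The reason is that a noisy unbiased estimator is unlikely to land in a narrow window around a wrong value. If its variance is small, it stays near the truth. If its variance is large, it rarely hits the window. The largest possible probability, for a window of relative half-width $\eps$, is
\begin{equation}\label{eq:psi}
 \psi(\eps)=\max_{t\ge0}\{\Phi((1+\eps)t)-\Phi((1-\eps)t)\}\approx0.484\,\eps .
\end{equation}
The difficulty is that the window is centered on a second estimate, which is random, correlated with the first, and possibly chosen from many.

We obtain three results for jointly normal estimators, at levels $\alpha\le0.05$ and cutoffs $\eps\le1/4$. First, for two efficiently nested estimators the worst-case size is exactly $\alpha+\psi(\eps)$. We also find the exact worst case under arbitrary covariance, which covers TWFE with serially correlated errors.

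The second and main result concerns any number of specifications. The worst case is controlled by the \emph{width} of the family, the largest number of its members that are mutually non-nested. The number of members plays no role. Under efficient nesting and for small enough cutoffs, searching a chain of any length costs exactly as much as making one comparison, even if the researcher reports the most significant stable result. As the width grows, the worst-case size tends to one.

Third, we treat $95\%$ intervals. \citet{Hal} shows that an \emph{unknown} bias of $0.652$ standard errors raises the error rate to $10\%$. Under efficient nesting and with a correct standard error, the same threshold can be applied to the \emph{observed} gap between two estimates, with no allowance for its noise. The probability that the check passes and the interval misses is then at most $10\%$. Under arbitrary covariance, a threshold of $0.2$ gives the same guarantee.

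These results bound the error rate of a reporting procedure. They do not show that the restricted estimator is nearly unbiased, and they presuppose that the most general specification is valid. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Relation to the literature}

The bias of TWFE under heterogeneous effects is described by \citet{dCdH} and \citet{GB}, and robust estimators are given by \citet{CS} and \citet{BJS}. \citet{Hull} compares TWFE and robust estimates across many published specifications. \citet{KS} construct intervals under a prior bound on heterogeneity. The closest work is \citet{Hal}, from which we take the question, the ladder of heterogeneity classes and the $0.652$ threshold. We neither assume nor estimate a bound on heterogeneity.

The change-in-estimate rule has been studied mainly by simulation \citep{MG89,MG93,Lee}, and it has been criticized as a way of identifying confounders \citep{Bur}. To our knowledge, its worst-case size has not been derived. \citet{LW} and \citet{Pra} formalize robustness checks as tests about differences between estimands. Work on post-selection inference documents the failure of naive intervals after selection by tests or information criteria \citep{KL}, or widens the intervals \citep{Berk}. We leave the critical value unchanged and bound the error for the coefficient of the general model.

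Several ideas are borrowed. The function $\psi$ is the error probability of the classical confidence interval based on one normal observation \citep{AR,BM}. One step uses Fieller's identity for a ratio of normal variables \citep{Fie}. Bounding the joint probability of passing a screen and rejecting follows the analysis of the first-stage $F$ rule by \citet{LMMP}, where perfect correlation also plays the extremal role. Comparing an estimate with all less biased ones resembles the method of \citet{Lep}, although our cutoff does not scale with the noise of the comparison.

\section{Theory and diagnostic}\label{sec:theory}

\subsection{Setup and stability}

Let $\K$ be a finite partially ordered set of at least two specifications, where $j\preceq i$ means that $i$ nests $j$. It has a largest element, labeled $0$. Specification $k$ reports an estimate $\hb_k$ of a scalar $\theta$ and a standard error $s_k$.

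\begin{assumption}[Gaussian experiment]\label{a:g}
The $\hb_k$ are jointly normal, possibly with singular covariance. The general estimator has $\E\hb_0=\theta$ and positive variance. The other means are unrestricted. The $s_k$ are constants with $s_k\ge\sd(\hb_k)$.
\end{assumption}

\begin{assumption}[Efficient nesting]\label{a:e}
$\Cov(\hb_i,\hb_j)=\Var(\hb_j)$ whenever $j\preceq i$.
\end{assumption}

Assumption~\ref{a:e} holds for least squares in nested linear models with spherical errors, and for GLS with the correct covariance. We state each time whether it is used.

The leading example is the balanced staggered panel
\begin{equation}\label{eq:model}
 Y_{it}=\mu_i+\lambda_t+D_{it}\Delta_{it}+e_{it},\qquad i\le G,\quad t\le T,
\end{equation}
with $\theta$ the average of $\Delta_{it}$ over treated cells. Specification $k$ restricts the effects to a linear class that contains the constants, fits \eqref{eq:model} by least squares, and averages the fitted effects. Constant effects give TWFE. Saturated group-time effects give $\hb_0$, which is unbiased if there are never-treated units and no unit is always treated.

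\begin{definition}[Stability]
Specification $k$ is \emph{$\eps$-stable} if
\[
 |\hb_i-\hb_j|\le\eps|\hb_j|\qquad\text{whenever }k\preceq j\preceq i.
\]
It is \emph{significant} if $|\hb_k|>zs_k$, where $z=\Phi^{-1}(1-\alpha/2)$.
\end{definition}

The general specification is always stable, and any specification that nests a stable one is stable. Let
\[
 F=\{\text{some $\eps$-stable specification is significant}\}.
\]
Let $R(\K,\eps)$ be the supremum of $\Pp(F)$ when $\theta=0$ under Assumptions~\ref{a:g} and~\ref{a:e}. Let $R^*(\K,\eps)$ be the supremum under Assumption~\ref{a:g} alone. These numbers bound the size of every procedure that reports a stable specification with its usual test, however the choice is made. Finally, write $p(\eta)=\Phi(\eta-z)+\Phi(-\eta-z)$.

\subsection{One robustness check}

\begin{theorem}[Exact size with one check]\label{t:one}
Let $\K=\{0,1\}$, $\alpha\le0.05$ and $0<\eps\le1/4$.
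\begin{enumerate}[label=(\alph*)]
\item $R(\K,\eps)=\alpha+\psi(\eps)$, and $2\phi(1)\eps\le\psi(\eps)\le\eps/2$.
\item Put $\gamma=(1-\eps)/(1+\eps)$. Let $y(x)=x(z-x)/(\gamma z-x)$ for $x<\gamma z$, and $y(x)=\infty$ otherwise. Then
\[
 R^*(\K,\eps)=\alpha+\max_{0<x\le z}\{\Phi(\min\{z,y(x)\})-\Phi(x)\}.
\]
\item Let $\alpha=0.05$ and $\theta=0$. Under Assumptions~\ref{a:g} and~\ref{a:e}, the supremum of the probability that specification $1$ is both stable and significant is $\max\{p(\eps z),\psi(\eps)\}$.
\end{enumerate}
\end{theorem}

Part~(c) describes a researcher who claims a finding only if the baseline is significant and survives the check. With the $10\%$ rule, the false-rejection rate is at most $5.44\%$, however noisy the check may be.

The worst case in (a) has $\hb_1$ essentially constant at about one standard deviation of $\hb_0$. It is also the worst case of the usual rule that reports $\hb_1$ when it is stable and $\hb_0$ otherwise. Staggered designs approach it. Take three periods, equal cohorts adopting in periods two and three, and a vanishing never-treated share. Then $\Var(\hb_1)/\Var(\hb_0)\to0$, and heterogeneity can produce any TWFE bias.

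A level-$\alpha$ Hausman pretest behaves very differently. Let $\hb_1$ be a small nonzero constant, with $s_1=0$. When the pretest accepts, the restricted test rejects. When the pretest rejects, the general test almost always rejects too. The worst-case size is therefore one.

\subsection{Any number of specifications}

The \emph{width} $m$ of $\K$ is the largest size of a set of pairwise incomparable specifications. A nested chain has width one. The ladder of constant, cohort, event-time, additive and saturated effects in \citet{Hal} has width two.

\begin{theorem}[Width controls the size]\label{t:many}
Let $\alpha\le0.05$, and let $\K$ be any family of width $m$.
\begin{enumerate}[label=(\alph*)]
\item For $0<\eps\le1/4$,
\[
 R(\K,\eps)\le\alpha+2m\eps,\qquad R^*(\K,\eps)\le\alpha+2m\sqrt\eps .
\]
\item There is an $\eps_0>0$, depending only on $\alpha$, such that
\[
 R(\K,\eps)\le\alpha+m\,\psi(\eps)\qquad\text{for }0<\eps\le\eps_0,
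\]
with equality if $m\le2$. For every $\K$, $(R(\K,\eps)-\alpha)/\eps\to2\phi(1)\,m$ as $\eps\to0$.
\item For $0<\eps\le1/4$, $R(\K,\eps)\ge2\Phi(-z\gamma^{\lfloor m/2\rfloor})$, which tends to one as $m\to\infty$.
\end{enumerate}
\end{theorem}

Part~(b) is not a union bound over specifications. Each link of a long chain offers a further chance of significance, but it also adds a stability requirement. The proof shows that the second effect offsets the first. It uses a compactness argument and gives no numerical value for $\eps_0$. At $\alpha=0.05$ and $\eps=0.1$, we have therefore proved only that the worst case for a long chain lies between $9.84\%$ and $25\%$.

The order $\sqrt\eps$ in (a) cannot be improved. Taking $x=z(1-\sqrt{1-\gamma})$ in Theorem~\ref{t:one}(b) gives an excess of at least $z\phi(z)\sqrt{1-\gamma}$.

Part~(c) describes actual regressions. Let the treatment be the sum of $m$ orthonormal covariates and a small orthogonal term. Omitting any one covariate then gives an estimator with negligible relative variance and a freely chosen bias. Dropping whichever covariate moves the coefficient least can thus have size near one. Dropping covariates in an order fixed in advance obeys (a) with $m=1$.

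\subsection{Confidence intervals}

A percentage cutoff suits a test of zero. For coverage, the gap should be measured in standard errors. With two specifications, let
\[
 A_\kappa=\{|\hb_1-\hb_0|\le\kappa s_1\},\qquad M=\{|\hb_1-\theta|>zs_1\}.
\]
Neither event involves the standard error of $\hb_0$.

\begin{theorem}[Agreement and coverage]\label{t:ci}
Maintain Assumption~\ref{a:g}.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha=0.05$, Assumption~\ref{a:e} holds and $s_1=\sd(\hb_1)>0$, then $\sup\Pp(A_\kappa\cap M)=p(\kappa)$ for every $\kappa>0$.
\item Under arbitrary covariance, for $s_1>0$ and $0<\kappa<z$,
\[
 \sup\Pp(A_\kappa\cap M)=\max\left\{p(\kappa),\ \sup_{0<x<z-\kappa}\left[\Phi\left(x\,\frac{z-x+\kappa}{z-x-\kappa}\right)-\Phi(x)\right]\right\}.
\]
\item In any family, say that $k$ \emph{agrees} if $|\hb_i-\hb_j|\le\kappa s_k$ for all $i,j\succeq k$, where $0<\kappa\le z/5$. The probability that some agreeing interval $\hb_k\pm zs_k$ misses $\theta$ is at most $R^*(\K,\kappa/(z-\kappa))$. Under Assumption~\ref{a:e}, it is at most $R(\K,\kappa/(z-\kappa))$.
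\end{enumerate}
\end{theorem}

The bound in (a) is the one that would apply if the bias were observed without noise. The rule is also the most permissive of its kind. If the gap is a constant $\eta s_1$, any nonrandomized rule that accepts this gap has error $p(\eta)$. Hence a rule based on the standardized gap, with worst-case error $p(\kappa)$, can accept only within $A_\kappa$.

Part~(a) does depend on the level. At $\alpha=0.01$ and $\kappa=0.5$, a bias of $3.5s_1$ can give error $0.057$, whereas $p(0.5)=0.020$.

\subsection{Estimated standard errors}

\begin{proposition}[Feasible versions]\label{p:feas}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item In a normal linear model with spherical errors, let all standard errors use the residual variance of the general model, and use its Student critical value. If $\theta=0$, then $\Pp(F)\le\alpha+2.1\,m\eps$ for every $\alpha$, every $\eps\le1/4$ and every sample size with positive residual degrees of freedom.
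\item In \eqref{eq:model}, fix $T$ and a family of subclasses of the group-time effects, and let $G\to\infty$. Suppose there is a never-treated cohort, no unit is always treated, and cohort shares are bounded away from zero. Let the unit error vectors $e_i$ be independent with mean zero, bounded fourth moments, and covariance eigenvalues bounded away from zero. With unit-clustered standard errors $\widehat s_k$,
\[
 \limsup_{G\to\infty}\ \sup_{\Delta:\,\theta=0}\Pp(F)\le R^*(\K,\eps).
\]
If $\Cov(e_i)=\sigma^2I$, the bound is $R(\K,\eps)$. If also $\widehat s_1/\sd(\hb_1)\to_p1$, the upper bound of Theorem~\ref{t:ci}(a) holds in the limit. The bound of Theorem~\ref{t:ci}(b) needs only this consistency, not spherical errors.
\end{enumerate}
\end{proposition}

The supremum in (b) is over treatment effects of any magnitude. Consistency of $\widehat s_1$ holds, for example, under the local heterogeneity of \citet[Theorem~2]{Hal}.

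\begin{framed}
\noindent\textbf{Three-step audit.}
\begin{enumerate}[label=\arabic*.,nosep]
\item Before seeing outcomes, fix the target, an estimator that is unbiased for it, the family of specifications and the cutoff.
\item Determine which specifications are stable (for tests) or agree (for intervals). Report only from among these.
\item State the worst-case error next to the nominal level. Use the arbitrary-covariance bound unless efficient nesting is credible.
\end{enumerate}
\end{framed}

\section{Numerical bounds and empirical verdicts}\label{sec:num}

Table~\ref{tab} evaluates the formulas for one check. The formulas can also be inverted. For example, under efficient nesting, testing at $2.5\%$ with a $5\%$ cutoff gives worst-case size $4.92\%$.

\begin{table}[htbp]\centering\small
\caption{Exact worst-case error with one check, nominal level $5\%$}\label{tab}
\begin{tabular}{lccc}
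\toprule
\multicolumn{4}{l}{\textit{Panel A: tests of zero}}\\
& efficient, baseline claims only & efficient, $R$ & any covariance, $R^*$\\
\midrule
$\eps=0.05$ & $0.051$ & $0.074$ & $0.113$\\
$\eps=0.10$ & $0.054$ & $0.098$ & $0.156$\\
$\eps=0.20$ & $0.097$ & $0.147$ & $0.229$\\
\addlinespace
\multicolumn{4}{l}{\textit{Panel B: the check passes and the baseline interval misses}}\\
& & efficient & any covariance\\
\midrule
$\kappa=0.2$ & & $0.055$ & $0.097$\\
$\kappa=0.652$ & & $0.100$ & $0.232$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with a size certificate}

A size certificate in the sense of \citet{Hal} passes with probability at most $5\%$ whenever the bias exceeds $0.652s_1$. It therefore keeps the probability of passing and missing at or below $10\%$. Theorem~\ref{t:ci}(a) gives the same bound, and its rule passes much more often.

To see this, take normal spherical errors with known variance and put $\rho^2=\Var(\hb_0)/\Var(\hb_1)-1$. Start from constant effects and shift the mean of $Y$ along the weight vector of $\hb_1-\hb_0$, so that the bias is $\pm0.652s_1$. The likelihood ratio of the equal mixture of these two shifts increases in $|\hb_1-\hb_0|$. By the Neyman--Pearson lemma, as in \citet{Rom}, no size certificate passes under constant effects with probability above $2\Phi(t)-1$, where $\Pp(|N(0.652/\rho,1)|\le t)=0.05$.

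The agreement rule passes with probability $2\Phi(0.652/\rho)-1$. When the robust estimator has $25\%$ more variance than TWFE, the two probabilities are $12\%$ and $81\%$. When it has twice the variance, they are $6\%$ and $49\%$.

\subsection{Interpretation and use}

The check does not rescue the two designs for which \citet{Hal} withholds certification. For minimum wages, that paper reports a TWFE estimate of $-0.0366$ and a target-matched robust estimate of $-0.0516$, a change of $41\%$. For Brazilian property taxes, it reports $0.0593$ and $0.0285$, a change of $52\%$ or $1.15$ standard errors. Neither coefficient is stable at any cutoff in Table~\ref{tab}.

Two limits should be kept in view. The bounds are unconditional: in the least favorable case stability is rare, but the restricted test rejects whenever it occurs. The bounds also claim no gain in power over the robust test run at the same true size. They measure the risk in a practice that is already widespread.

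\section{Conclusion}

Agreement with an unbiased Gaussian estimator limits false rejections uniformly over the biases of the other estimators. Under efficient nesting and for small cutoffs $\eps$, the worst-case cost is about $\eps/2$ for each mutually non-nested alternative, and further nested alternatives add nothing. Whether this exact statement extends to long chains at the conventional $10\%$ cutoff remains open. The explicit bound of Theorem~\ref{t:many}(a) does apply there.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Notation and elementary bounds}

Let $g(x)=x\phi(x)$. It increases on $[0,1]$ and decreases afterwards, and $\phi(1)=0.24197\ldots$. We use repeatedly that
\begin{equation}\label{eq:log}
 \Phi(\Lambda x)-\Phi(x)=\int_x^{\Lambda x}g(u)\frac{du}u\le\phi(1)\log\Lambda\qquad(x>0,\ \Lambda\ge1).
\end{equation}
For $\eps\le1/4$ we have $-\log(1-\eps)\le1.151\eps$ and $-\log\gamma\le2.044\eps$. If $\alpha\le0.05$, then $z>1.95$.

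Enlarging any $s_k$ shrinks $F$. In upper bounds on $\Pp(F)$ we may therefore take $s_k=\sd(\hb_k)$. Write $Z_k=\hb_k/s_0$ and $W=Z_0\sim N(0,1)$. The \emph{excess event} is $E=F\cap\{|W|\le z\}$, so that $\Pp(F)=\alpha+\Pp(E)$.

\begin{lemma}\label{l:basic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item On $[0,1)$, $2\phi(1)r\le\psi(r)\le r/2$, and $\psi'(0)=2\phi(1)$.
\item If $V\sim N(b,\rho^2)$ with $b>0$, then $\Pp(|V|\le u)\le u/b$. If $u<b$, then $\Pp(|V|\le u)\le\psi(u/b)$.
\item Fix $C$ and $r<1/(1+\eps)$. The nonzero $w$ with $|w-(C+rw)|\le\eps|C+rw|$ form a possibly empty interval on one side of zero. The ratio of its endpoints is
\[
 \Lambda(r)=\frac{1/(1-\eps)-r}{1/(1+\eps)-r},
\]
which increases in $r$ and equals $\gamma^{-2}$ at $r=1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $r=\tanh a$. The maximizer in \eqref{eq:psi} satisfies $t^2=a/r$. The envelope theorem gives
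\[
 \psi'(r)=2\phi(0)\sqrt{a\coth a}\;e^{-a\coth2a}\cosh a,\qquad
 \frac{d}{da}\log\psi'=\frac1{2a}\left(1-\frac{2a}{\sinh2a}\right)^2\ge0 .
\]
So $\psi$ is convex, with $\psi(0)=0$, $\psi'(0)=2\phi(1)$ and $\psi\le1/2$. Both bounds follow.

(ii) For $u<b$ and $\rho>0$, the probability is $\Phi((b+u)/\rho)-\Phi((b-u)/\rho)$. The other cases are trivial.

(iii) The condition is equivalent to $1/(1+\eps)-r\le C/w\le1/(1-\eps)-r$.
\end{proof}

For $b,x\ge0$, define $f_\pm(x)=\phi(x-b)\pm\phi(x+b)$ and
\[
 H(b)=\int_z^\infty xf_+(x)\,dx=\phi(z-b)+\phi(z+b)+b\{\Phi(b-z)-\Phi(-b-z)\}.
\]

\begin{lemma}\label{l:num}
Let $z\ge1.95$.
\begin{enumerate}[label=(\roman*)]
\item If $b\le1/3$, then $H(b)\le0.152$. Moreover, $xf_+(x)\le0.268$ and $x^2f_+(x)\le0.523$ for $x\ge z$.
\item If $1/3\le b\le0.9$, then $H(b)\le0.48b$.
\item If $b\ge0.9$, then $\int_0^{1.95}xf_-(x)\,dx\ge1.6\phi(b)$ and $2\int_z^\infty x\phi(x+b)\,dx\le0.052\phi(b)$. In particular, $H(b)<b$.
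\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to take $z=1.95$. For $x\ge1.95$, the function $b\mapsto f_+(x)$ is even and convex on $[-0.9,0.9]$, because $\phi$ is convex on $[1,\infty)$. So $f_+$ and $H$ are increasing and convex in $b\in[0,0.9]$. Evaluation gives $H(1/3)=0.1513$ and $H(0.9)=0.3670$, which proves (ii) and the first claim in (i). For $b\le1/3$, the function $x^2f_+(x)$ decreases on $[1.95,\infty)$, and $f_+(1.95)\le0.13742$. This completes (i).

For (iii), use $f_-(x)\ge2b\phi(b)xe^{-x^2/2}$ and $\int_0^{1.95}x^2e^{-x^2/2}dx>0.897$. For $x\ge1.95$, use $\phi(x+b)\le\phi(b)e^{-1.755}e^{-x^2/2}$. Finally, $b=\int_0^\infty xf_-$ gives $b-H(b)=\int_0^zxf_--2\int_z^\infty x\phi(x+b)\,dx>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:one}}

\paragraph{Part (a).}
If $Z_1$ is a constant, the probability of stability is at most $\psi(\eps)$. Equality holds at the maximizer $t$ in \eqref{eq:psi}. Since $(1+\eps)t<1.3<z$, this case has $\Pp(E)=\psi(\eps)$, which proves the lower bound.

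Otherwise rescale so that $X=\hb_1\sim N(b,1)$, with $b\ge0$ by symmetry. By efficient nesting, $V=\hb_1-\hb_0\sim N(b,\rho^2)$ is independent of $X$. Put $\tau=\sqrt{1+\rho^2}$ and $\pi(x)=\Pp(|V|\le\eps x)$. Then
\[
 \Pp(E)=\Pp(|V|\le\eps|X|,\ |X|>z,\ |X-V|\le z\tau)\le S:=\int_z^\infty\pi(x)f_+(x)\,dx .
\]
Since $0.48\eps\le\psi(\eps)$, a bound of either form is enough.

\emph{Case $b\le1/3$.} We have $\pi(x)\le2\phi(0)\eps x/\rho$. If $\rho\ge0.3$, Lemma~\ref{l:num}(i) gives $S\le0.41\eps$. Suppose $\rho<0.3$. Since $\tau-1\le\rho^2/2$, the part of $E$ with $|X|\le z\tau$ has probability at most
\[
 \frac{2\phi(0)\eps}\rho\,(\tau-1)(0.523)\le0.07\eps ,
\]
and it is empty if $\rho=0$. On the rest of $E$ we have $z\tau<|X|\le z\tau/(1-\eps)$. This has probability at most $-0.268\log(1-\eps)\le0.31\eps$. Hence $\Pp(E)\le0.48\eps$.

\emph{Case $1/3\le b\le0.9$.} Lemmas~\ref{l:basic}(ii) and~\ref{l:num}(ii) give $S\le\eps H(b)/b\le0.48\eps$.

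\emph{Case $b\ge0.9$.} Put $t=b/\sqrt{\rho^2+\eps^2}$. Fieller's identity, which holds for every $b\ge0$, is
\begin{equation}\label{eq:fieller}
\begin{split}
 I:=\int_0^\infty\pi f_-&=\Pp(|V|\le\eps|X|,X>0)-\Pp(|V|\le\eps|X|,X<0)\\
 &=\Pp(V\le\eps X)-\Pp(V<-\eps X)\\
 &=\Phi((1+\eps)t)-\Phi((1-\eps)t)\le\psi(\eps).
\end{split}
\end{equation}
Suppose $t\notin[1/2,2]$. Then $g\le g(0.625)<0.206$ on $[(1-\eps)t,(1+\eps)t]$, so $I\le0.422\eps$ by \eqref{eq:log}. For $x\ge z$ we have $f_-/f_+=\tanh(bx)>0.94$. Hence $S\le I/0.94\le0.48\eps$.

Suppose $t\in[1/2,2]$. Then $b/\rho\in[0.5,2.41]$. For $x\le1.95$, the density of $V$ on $[0,\eps x]$ is at least its value at zero, so
\[
 \pi(x)\ge\frac{\eps x}b\,g(b/\rho)\ge0.05\,\frac{\eps x}b .
\]
Also $\pi(x)\le\eps x/b$ for all $x$. Lemma~\ref{l:num}(iii) now gives
\[
 I-S=\int_0^z\pi f_--2\int_z^\infty\pi(x)\phi(x+b)\,dx\ge\frac\eps b(0.08-0.052)\phi(b)>0 .
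\]
So $S\le\psi(\eps)$.

\paragraph{Part (b).}
Write $Z_1=C+rW$ with $C$ independent of $W$, so that $s_1/s_0\ge|r|$. Condition on $C$, and take $C\ge0$ by symmetry. Put $f_w=r+C/w$. If $W=w$ belongs to the excess event, then
\[
 \frac1{1+\eps}\le f_w\le\frac1{1-\eps},\qquad f_w|w|>z|r|,\qquad|w|\le z .
\]
These conditions force $f_w>r$, and hence $w>0$. For two such points $x<w$,
\[
 \gamma f_x\le f_w=f_x\frac xw+r\left(1-\frac xw\right)\le f_x\left\{\frac xw+\frac xz\left(1-\frac xw\right)\right\}.
\]
This rearranges to $w\le y(x)$. Letting $x$ decrease to the infimum of the excess set proves the upper bound.

Conversely, given $x$, take $r=s_1/s_0=x/((1-\eps)z)$ and the constant $C=x/(1-\eps)-rx$. Every $w$ between $x$ and $\min\{z,y(x)\}$ then belongs to the excess event.

\paragraph{Part (c).}
The probability in question is $S$. In part~(a) we showed that $S\le\psi(\eps)$ when $b\ge1/3$ or $Z_1$ is constant, and that $\psi(\eps)$ is attained. If $b\le\eps z$, then $S\le p(b)\le p(\eps z)$, with equality at $b=\eps z$ and $\rho=0$.

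It remains to treat $b=\eps u<1/3$ with $u>z$. Since $\pi(x)\le1/2$ for $x<u$,
\[
 2S\le Q(u):=\Pp(|N(\eps u,1)|>z)+\Pp(|N(\eps u,1)|>u),
\]
and $Q(z)=2p(\eps z)$. For $z\le u\le2.3$ with $\eps u\le1/3$,
\[
 Q'(u)=\eps f_-(z)+\eps f_-(u)-f_+(u)\le\tfrac14(0.08)-\tfrac32\phi(2.3)<0 .
\]
For $u\ge2.3$, we have $Q(u)\le p(1/3)+\Pp(|N(1/3,1)|>2.3)<0.092<2p(\eps z)$. In both cases $S\le p(\eps z)$. \qed

\subsection{Proof of Theorem~\ref{t:many}}

\paragraph{Lower bounds.}
Choose $m$ incomparable specifications other than $0$, and give them nonzero constant estimates $b_1,\ldots,b_m$. Give the estimate $W$ to every specification that strictly nests one of them. Give the constant $0$ to all the rest. Assumptions~\ref{a:g} and~\ref{a:e} hold, and
\[
 F=\{|W|>z\}\cup\bigcup_{i\le m}\{|W-b_i|\le\eps|b_i|\}.
\]
For $m\le2$, use $\pm t$, with $t$ the maximizer in \eqref{eq:psi}. This gives $\alpha+m\psi(\eps)$. For general $m$, the adjacent windows with $b_i=\gamma^i$ give $\alpha+(2\phi(1)m+o(1))\eps$. The windows with centers $\pm z\gamma^i/(1-\eps)$, $1\le i\le\lfloor m/2\rfloor$, give (c).

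\paragraph{Reduction to chains.}
By the theorem of \citet{Dil}, $\K\setminus\{0\}$ is a union of $m$ chains. Add $0$ to each. A specification that is stable in $\K$ is stable in its chain. So $E$ is contained in the union of the $m$ excess events, and it suffices to prove the upper bounds for a chain $0\succ1\succ\cdots$.

Under efficient nesting, put $v_k=\Var Z_k$ and $b_k=\E Z_k$. Then $1=v_0\ge v_1\ge\cdots$ and $\Cov(Z_j,Z_k)=\min\{v_j,v_k\}$. Thus $Z_k-b_k$ is a Brownian motion at time $v_k$. The variables
\[
 C_k=Z_k-v_kW
\]
form a shifted Brownian bridge that is independent of $W$, with $\Var C_k=v_k(1-v_k)$. Call $k$ an \emph{error} if it is stable and significant. An error at $k$ implies
\begin{equation}\label{eq:err}
 |W|>z'\sqrt{v_k},\qquad z'=(1-\eps)z .
\end{equation}

\paragraph{Part (a), efficient nesting.}
We cover $E$ by three events.

First, $z'<|W|\le z$. Since $z'\ge1.4625$, this has probability at most $2g(1.4625)(1.151\eps)\le0.47\eps$.

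Second, some $k$ with $v_k\le1/2$ is stable. Then the first such index $j$ is stable. Conditioning on $C_j$ and using Lemma~\ref{l:basic}(iii) bounds the probability by $-2\phi(1)\log\gamma\le0.99\eps$.

Third, $|W|=z'u$ with $u\le1$, and there is an error with $v_k>1/2$. Let $j$ be the first index with $v_j<u^2$. By \eqref{eq:err}, $j$ is stable and $1/2<v_j<u^2$. Given $W$, the variable $Z_j$ has variance at least $u^2(1-u^2)$, and it must lie in an interval of length $2\eps z'u/(1-\eps^2)$. Using $x^2\phi(x)\le2\phi(0)/e$, the probability is at most
\[
 \frac{4\phi(0)\eps}{1-\eps^2}\int_{1/\sqrt2}^1\frac{z'^2\phi(z'u)}{\sqrt{1-u^2}}\,du
 \le\frac{8\phi(0)^2\eps}{e(1-\eps^2)}\int_{1/\sqrt2}^1\frac{du}{u^2\sqrt{1-u^2}}\le0.5\eps ,
\]
because the last integral equals one. The three bounds sum to less than $2\eps$.

\paragraph{Part (a), arbitrary covariance.}
Write $Z_k=C_k+r_kW$ with $C_k$ independent of $W$. Put $d=\sqrt\eps\le1/2$ and $\bar r=(1-d)/(1+\eps)$. An error with $r_k>\bar r$ requires $|W|>\gamma(1-d)z$. Any other error requires stability of the first index with $r_j\le\bar r$. Since $\Lambda(\bar r)=1+2d/(1-\eps)$, Lemma~\ref{l:basic}(iii) and \eqref{eq:log} give
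\[
 \Pp(E)\le\phi(1)\left\{-2\log\gamma-2\log(1-d)+\frac{2d}{1-\eps}\right\}\le\phi(1)(2.05+2.78+2.67)d<2d .
\]

\paragraph{Part (b).}
Suppose the upper bound fails. Then there is a sequence $\eps\to0$, and a sequence of efficiently nested chains, with $\Pp(E)>\psi(\eps)$. All limits below are along this sequence. Implicit constants depend only on $z$ and on the limits $v$ and $b$ defined below.

Put $h=\eps^{5/4}$. Let $j$ be the first index with $1-v_j>h$, and call the earlier indices \emph{near}. If there is no such $j$, all indices are near. Let $\delta\le h$ be the largest value of $1-v_k$ over near indices. Define
\[
 U=\max_{k\text{ near}}C_k,\qquad L=-\min_{k\text{ near}}C_k,\qquad\omega=U+L,\qquad
 \zeta=\E\min\left\{\frac\omega{2z\eps},1\right\}.
\]
Both $U$ and $L$ are nonnegative, because $C_0=0$. Let $E_1$ and $E_2$ be the parts of $E$ with an error at a near index and at an index $k\ge j$, respectively.

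\emph{Step 1: near errors.} A near error with $W>0$ has $v_kW+C_k>z\sqrt{v_k}$, so $W>z-U/(1-h)$. By \eqref{eq:err}, it also has $W>z(1-\eps-h)$. The case $W<0$ is symmetric, with $L$ in place of $U$. Since $W$ is independent of $(U,L)$,
\begin{equation}\label{eq:near}
 \Pp(E_1)\le(\phi(z)+o(1))\E\min\{\omega,2z\eps\}=2\eps\zeta(g(z)+o(1)).
\end{equation}
Because $g(z)<\phi(1)$, the index $j$ must eventually exist. Change signs if necessary and pass to a subsequence, so that $v_j\to v\in[0,1]$ and $b_j\to b\in[0,\infty]$.

\emph{Step 2: later errors, to first order.} Put $\xi=\eps^{2/3}$, and let $\ell$ be the first index with $v_\ell<v_j-\xi$, if there is one. If $\ell$ is stable and $|W|\le z$, then $W-Z_j$ and $Z_j-Z_\ell$ are both $O(\eps)$. These variables are independent, with variances above $h$ and $\xi$. So this event has probability $O(\eps^2/\sqrt{h\xi})=o(\eps)$. Outside it, $E_2$ implies that $j$ is stable and that
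\begin{equation}\label{eq:range}
 z'\sqrt{(v_j-\xi)_+}<|W|\le z .
\end{equation}
When $|W|\le z$, each near $Z_k$ is within $z\delta$ of $W+C_k$. Stability of $j$ therefore requires
\begin{equation}\label{eq:star}
 U-z\delta-\eps|Z_j|\le Z_j-W\le-L+z\delta+\eps|Z_j| .
\end{equation}
It also requires $|Z_j|=|W|+O(\eps)$. Given $W$ and the near $C_k$, this confines $Z_j-W$ to an interval within $O(\eps)$ of zero, of length at most
\begin{equation}\label{eq:len}
 (2\eps|W|-\omega)_++o(\eps)\le2\eps|W|\left(1-\min\left\{\frac\omega{2z\eps},1\right\}\right)+o(\eps).
\end{equation}
Given the near $C_k$, the Markov property of the bridge gives
\begin{equation}\label{eq:bridge}
 C_j\sim N\left(b_j+\frac{v_j}{v_{j-1}}(C_{j-1}-b_{j-1}),\ \frac{v_j(v_{j-1}-v_j)}{v_{j-1}}\right),
 \qquad\Var C_{j-1}\le\delta .
\end{equation}
We claim that
\begin{equation}\label{eq:far}
 \Pp(E_2)\le2\eps(1-\zeta)J+o(\eps),
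\end{equation}
where the constant $J$ is strictly below $\phi(1)$ unless $(v,b)=(0,1)$. There are three cases.

If $v=1$, the event \eqref{eq:range} has probability $O(\eps+\xi+1-v_j)$. Given $W$, stability of $j$ has probability $O(\eps/\sqrt{1-v_j})$. The product is $o(\eps)$, because $1-v_j>h$, $\xi/\sqrt h\to0$ and $v_j\to1$. So $J=0$.

If $0<v<1$, the conditional density of $Z_j-W$ on the interval in \eqref{eq:len} is bounded. By \eqref{eq:bridge}, it converges in probability to $n(W)$, where $n(w)$ is the $N(b+vw,v(1-v))$ density at $w$. We set $n=0$ if $b=\infty$. So \eqref{eq:far} holds with $J=\int_{z\sqrt v<|w|<z}g(|w|)n(w)\,dw$. For finite $b$, put $\beta=b/\sqrt v$, $\rho^2=(1-v)/v$ and $\tau=1/\sqrt v$. A change of variables gives
\[
 J=\frac{\phi(\beta/\rho)}\rho\,\E\left[|X|\,\mathbf 1\{z<|X|<z\tau\}\right],\qquad X\sim N(\beta,1).
\]
For $\beta\ge1/3$, Lemma~\ref{l:num} gives $J\le g(\beta/\rho)H(\beta)/\beta<\phi(1)$. For $\beta\le1/3$, it gives $J\le\phi(0)\min\{0.152/\rho,\ 0.262\rho\}<0.1$.

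If $v=0$, condition on all the $C_k$. We have $Z_j-W=C_j-(1-v_j)W$. Hence \eqref{eq:star} confines $W$ to an interval within $o(1)$ of $C_j$, of length at most $(2\eps|C_j|-\omega)_++o(\eps)$. It is compatible with $|W|\le z$ only if $|C_j|\le z+o(1)$. Since $C_j\to_pb$, we obtain \eqref{eq:far} with $J=g(b)$, where $g(\infty)=0$. This proves the claim.

By \eqref{eq:near} and \eqref{eq:far}, $\Pp(E)\le2\eps\max\{g(z),J\}+o(\eps)$. As $\psi(\eps)\ge2\phi(1)\eps$, we must have $v_j\to0$ and $b_j\to1$.

\emph{Step 3: an exact comparison at the remaining limit.} Let $B=\{|W-Z_j|\le\eps|Z_j|\}$, which contains $E_2$. We construct disjoint events $N_1,N_2\subset B\setminus E_2$ such that, eventually,
\begin{equation}\label{eq:goal}
 \Pp(N_1)\ge\Pp(B)-\psi(\eps),\qquad\Pp(N_2)\ge\Pp(E_1).
\end{equation}
Then $\Pp(E)\le\Pp(E_1)+\Pp(B)-\Pp(N_1)-\Pp(N_2)\le\psi(\eps)$, which is the desired contradiction.

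\emph{Construction of $N_1$.} If $v_j=0$, take $N_1=\emptyset$. Otherwise let $X=Z_j/\sqrt{v_j}\sim N(\beta,1)$, where $\beta\to\infty$. By \eqref{eq:fieller},
\[
 \Pp(B)\le\psi(\eps)+2\Pp(B,X<0).
\]
The variable $Z_j-W\sim N(b_j,1-v_j)$ is independent of $X$. Eventually, therefore, $\Pp(B\mid X=x)\le\eps\sqrt{v_j}|x|$ for all $x$, and $\Pp(B\mid X=x)\ge0.4\eps\sqrt{v_j}\,x$ for $0<x\le1$. For each of $I_1=[1/4,1/3]$ and $I_2=[2/3,1]$, it follows that eventually
\[
 \Pp(B,X\in I_i)\ge\frac{\eps\sqrt{v_j}\,\phi(\beta-1/4)}{120}\ge2\eps\sqrt{v_j}\,\phi(\beta)\ge2\Pp(B,X<0).
\]
Now let $\ell$ be the first index with $v_\ell\le v_j/2$. If $0<X\le1$, a stable $k$ with $j\le k<\ell$ has $|Z_k|\le\frac43\sqrt{v_j}<z\sqrt{v_j/2}$, so it is not significant. If $\ell$ does not exist, this applies to all $k\ge j$, and we take $N_1=B\cap\{X\in I_1\}$.

If $\ell$ exists, write $Z_\ell=C'+(v_\ell/v_j)Z_j$, where $C'$ is independent of $(W,Z_j)$. Given $C'$, Lemma~\ref{l:basic}(iii) shows that stability of $\ell$ confines $X$ to an interval with endpoint ratio at most $\gamma^{-2}<2$. That interval misses $I_1$ or $I_2$. Call the missed one $I(C')$, and take $N_1=B\cap\{X\in I(C')\}$. No error at an index $k\ge j$ occurs on $N_1$. By independence, the first inequality in \eqref{eq:goal} holds.

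\emph{Construction of $N_2$.} Let
\[
 N_2=B\cap\{|C_j-1|\le0.1\}\cap\{j\text{ is not stable}\}.
\]
Condition on all the $C_k$, with $|C_j-1|\le0.1$. Then $B=\{w_-\le W\le w_+\}$, where
\[
 w_\pm=\frac{(1\pm\eps)C_j}{1-(1\pm\eps)v_j}.
\]
This interval has length at least $1.8\eps$. It eventually lies in $[0.8,1.2]$, where $\phi>0.19$. On it $Z_j\ge0.9>\sqrt{v_j}$, so $N_2$ is disjoint from $N_1$. By \eqref{eq:star}, stability of $j$ requires
\[
 w_-+(L-z\delta)_+\le W\le w_+-(U-z\delta)_+ .
\]
This removes from $B$ a set of length at least $\min\{\omega,1.8\eps\}-2z\delta$.

Put $\bar\omega=\E\min\{\omega,1.8\eps\}$. By \eqref{eq:bridge}, given the near $C_k$, the probability of $|C_j-1|\le0.1$ tends to one uniformly on $\{|C_{j-1}-b_{j-1}|\le1\}$. The complement of that event has probability at most $\delta$. Hence
\[
 \Pp(N_2)\ge(0.19-o(1))\bar\omega-O(\delta).
\]
We have $\omega\ge|C_{j-1}|$, and $C_{j-1}$ is normal with variance $\delta(1-\delta)$. So $\bar\omega\ge c\min\{\sqrt\delta,\eps\}$ for an absolute constant $c>0$. Since $\delta\le\eps^{5/4}$, it follows that $\delta\le o(1)\bar\omega$. On the other hand, \eqref{eq:near} gives
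\[
 \Pp(E_1)\le(g(z)/0.9+o(1))\bar\omega\le(0.13+o(1))\bar\omega .
\]
This proves the second inequality in \eqref{eq:goal}, and hence the upper bound in (b). The equality and the limit follow from the lower bounds and Lemma~\ref{l:basic}(i). \qed

\subsection{Proof of Theorem~\ref{t:ci}}

In (a) and (b), set $\theta=0$ and $s_1=1$.

\paragraph{Part (a).}
Let $b\ge0$ be the bias. By independence, $\Pp(A_\kappa\cap M)=\Pp(|V|\le\kappa)\,p(b)$, where $V\sim N(b,\rho^2)$. For $b\le\kappa$ this is at most $p(\kappa)$, with equality at $b=\kappa$ and $\rho=0$.

For $b>\kappa$, Lemma~\ref{l:basic} bounds it by $\kappa p(b)/(2b)$. This is at most $p(\kappa)$ if $\kappa\ge z$, since then $p(\kappa)\ge1/2$. The same holds if $b\le1/2$, since $p(1/2)<0.1$. The remaining case follows from
\[
 p(\kappa)\ge0.15\kappa\quad(0\le\kappa\le z),\qquad p(b)\le0.3b\quad(b\ge1/2).
\]
To verify these, note that $p''(\eta)=g(z-\eta)+g(z+\eta)>0$ on $[0,z]$. The first inequality is immediate for $\kappa\le1/3$. For larger $\kappa$, it follows from the tangent at $0.65$, where $p=0.09963$ and $p'=0.15592$.

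The second inequality holds at $1/2$ and at $z$, and so between them by convexity. For $b\ge z$, the concave function $\Phi(b-z)-0.3b$ is maximized where $\phi(b-z)=0.3$. Its maximum is below $-0.03$, while $\Phi(-b-z)<0.0001$.

\paragraph{Part (b).}
Write $\hb_0=\tau W$ and $\hb_1=C+rW$, with $C$ independent of $W$ and $|r|\le1$. Condition on $C=b$, with $b\ge0$ by symmetry. If $b\le\kappa$, then $\Pp(M)\le p(b)\le p(\kappa)$. The value $p(\kappa)$ is attained at $b=\kappa$ and $r=\tau=1$.

If $b>\kappa$, then $A_\kappa=\{|b+(r-\tau)W|\le\kappa\}$ is empty or is an interval on one side of zero, with endpoint ratio $(b+\kappa)/(b-\kappa)$. Let $x$ be the infimum of $|W|$ on $A_\kappa\cap M$. Then $x\ge z-b$, and
\[
 \Pp(A_\kappa\cap M)\le\Phi\left(x\,\frac{b+\kappa}{b-\kappa}\right)-\Phi(x).
\]
If $x\ge z-\kappa$, this is at most $\Phi(\kappa-z)\le p(\kappa)$. Otherwise $b\ge z-x>\kappa$, and the bound is largest at $b=z-x$. It is attained there by $r=1$ and $\tau=1+(b-\kappa)/x$.

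\paragraph{Part (c).}
Suppose $k$ agrees and its interval misses $\theta$. Then $|\hb_j-\theta|>(z-\kappa)s_k$ for every $j\succeq k$. So $k$ is significant and $\kappa/(z-\kappa)$-stable for the centered estimators $\hb_j-\theta$. \qed

\subsection{Proof of Proposition~\ref{p:feas}}

\paragraph{Part (a).}
In the efficient case of Theorem~\ref{t:many}(a), the condition $z\ge1.95$ was used only for the first of the three events. For any $z>0$, that event has probability at most $2\phi(1)(1.151\eps)\le0.56\eps$. Hence $\Pp(F)\le2\Phi(-z)+2.1m\eps$ for every $z>0$. The residual variance of the general model is independent of all the $\hb_k$. Condition on it, apply this bound, and integrate.

\paragraph{Part (b).}
Write $\hb_k-\E\hb_k=\sum_iS_i$ with $S_i=a_i'e_i$, and put $\sigma_k=\sd(\hb_k)$. The weights $a_i$ are constant within cohorts and sum to zero over time. The assumptions give $\max_i\|a_i\|^2=O(\sigma_k^2/G)$.

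The vector of residual cluster scores is $\nu+S-\vartheta$. Here $\nu$ is nonrandom and is the only term that depends on $\Delta$, while $\vartheta$ comes from the fitted values of $e$. Unit means drop out of $\vartheta$. What remains is a bounded linear function of the cohort-by-period error means, so $\|\vartheta\|=O_p(\sigma_k/\sqrt G)$. The moment bound gives $\|S\|^2/\sigma_k^2\to_p1$. For $\nu\ne0$,
\[
 \|\nu+S\|^2\ge\|S\|^2-\frac{(\nu'S)^2}{\|\nu\|^2},\qquad
 \E\frac{(\nu'S)^2}{\|\nu\|^2}\le\max_i\Var S_i=O(\sigma_k^2/G).
\]
Thus $\widehat s_k/\sigma_k\ge1-o_p(1)$, uniformly in $\Delta$.

Fix $t>0$. With probability tending to one, $F$ implies the same event with each $\widehat s_k$ replaced by $(1-t)\sigma_k$. That event is a disjoint union of boundedly many convex sets in the fixed-dimensional vector of cohort-by-period error means. The effects $\Delta$ only move these sets. Under the Lyapunov condition, the multivariate central limit theorem holds uniformly over convex sets \citep{Ben}. We may therefore replace the vector by a normal one with the same covariance.

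In the normal model, restoring $\sigma_k$ in place of $(1-t)\sigma_k$ changes the probability by $O(t)$ for each specification. Letting $t\to0$ gives the bound $R^*$, or $R$ when the errors are spherical. The interval statements follow in the same way, since the bounds in Theorem~\ref{t:ci} are continuous in $\kappa$. \qed

\end{document}
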